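# Resonance in Strongly Monotone Games with Lossy Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multi-agent gradient play in which feedback can be lost and each agent has its own step-size. The cumulative steps that the agents actually take trace a curve. Assuming that the steps vanish and that the agents advance at comparable rates, we show that gradient play with greedy projection converges in every strongly monotone game **if and only if** this curve is, on average, asymptotically straight over windows of fixed length. The same condition characterizes local convergence at interior equilibria for lazy projection, which is used by the reweighted online gradient descent (ROGD) algorithm of Zhou et al. The main part is the lower bound. Every vanishing schedule that is not straight, however irregular or faint its oscillation, resonates with some zero-sum game between two agents with scalar actions. In that game both variants fail from almost every starting point near the equilibrium. In particular, the step-sizes $1/n$ and $(1+\varepsilon\sin\log n)/n$ make ROGD fail almost surely, which disproves the assertion that bounded step-size ratios suffice. By contrast, stationary ergodic losses with positive reception rates and a common nonincreasing step-size always satisfy the condition.

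## 1 Introduction

In multi-agent online learning with lossy feedback, each agent takes a gradient step when its feedback arrives and stays put otherwise. Zhou, Mertikopoulos, Athey, Bambos, Glynn and Ye [1] analyzed this process for losses that are i.i.d. over time and arbitrarily correlated across agents. In their algorithm, ROGD, each agent divides a common step-size by its own probability of receiving feedback. They proved almost sure convergence to the Nash set of every variationally stable game. They also asserted, without proof, that the common step-size can be replaced by individual ones with bounded ratios [1, Remark 5].

Such a relaxation matters, because agents rarely share a step-size and loss rates drift. Both effects change the relative speeds of the agents over time. This leads to the question studied here: given the steps that the agents take, can one tell whether they will converge in *every* strongly monotone game?

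### 1.1 Related Work

**First**, asynchronous stochastic approximation gives sufficient conditions. The limiting dynamics are the gradient dynamics multiplied by a time-varying diagonal matrix [2, 3], and one imposes assumptions that make this matrix constant or harmless. A constant matrix is handled by a weighted norm, as in random block-coordinate methods [4]. Averaging conditions for linear recursions also have a long history [5].

**Second**, one can restrict the game and allow a large family of schedules. This leads to contraction or diagonal dominance assumptions [6, 7], which exclude strongly monotone games with strong coupling. It is classical that a suitably chosen switching signal can destabilize stable linear systems [8], and parametric resonance has recently been studied in primal-dual learning [9]. In such examples the modulation is tuned to the system. Our problem has the opposite order of quantifiers: the schedule is given and need not be periodic or stationary, and we must find the game.

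**Third**, our lower bound draws on spectral theory. Borg [10] showed that a nonconstant periodic potential always opens an instability interval in Hill's equation. Estimating real growth rates through complex parameters goes back to Thouless, Herman and Kotani [11, 12, 13]. The closest mathematical work is the Szegő theorem of Bessonov and Denisov [14], which compares a logarithmic spectral integral of a diagonal canonical system with the local oscillation of its coefficients. We borrow this viewpoint. However, we need damping, discrete steps, and an estimate that ignores oscillation at the scale of single stages, since lost feedback always produces such oscillation. We prove what we need directly.

### 1.2 Our Contributions

We define *straight* schedules in Section 2 and prove three results about vanishing steps and exact gradients.

1. **A lower bound for every non-straight schedule** (Theorem 4.4). Some strongly monotone game defeats both greedy and lazy gradient play. Its only interaction is a zero-sum game between two agents.
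2. **A matching upper bound** (Theorem 4.5). If the agents advance at comparable rates, straightness is necessary and sufficient for global convergence of greedy play in all strongly monotone games. It is also necessary and sufficient for local convergence of lazy play at interior equilibria. For lazy play, "local" cannot be dropped (Proposition 4.6).
3. **Random losses** (Section 5). Suppose that losses are independent over time, reception probabilities are bounded below, and step-size ratios are bounded. Then the expected steps decide convergence. This disproves Remark 5 of [1], although the main theorem of [1], which uses a common step-size, is unaffected. With a common nonincreasing step-size, greedy play tolerates any stationary ergodic losses with positive reception rates.

To our knowledge, this is the first necessary and sufficient condition on a given schedule for gradient play to converge throughout this class of games.

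## 2 Problem setup

### 2.1 Rewards

Agent $i\in\{1,\dots,N\}$ has a closed convex action set $\mathcal A_i\subset\mathbb R^{d_i}$ and a reward $r_i$. Write $v_i=\nabla_{a_i}r_i$ and $v=(v_i)_i$.

**Definition 2.1.** The game is *strongly monotone* if, for some $0<\mu\le L$, the map $v$ is $L$-Lipschitz and
$$\langle v(a)-v(a'),a-a'\rangle\le-\mu\|a-a'\|^2\quad\text{for all }a,a'.$$

Such a game has a unique Nash equilibrium $a^*$, and $\langle v_i(a^*),a_i^*-a_i\rangle\ge0$ for all $a_i\in\mathcal A_i$. With compact action sets, it is variationally stable in the sense of [1].

### 2.2 Asynchronous Feedback Loss

Let $I_i^n\in\{0,1\}$ indicate whether agent $i$ receives feedback at stage $n$. Let $\gamma_i^n$ be its step-size, including any reweighting. The step it actually takes is $\eta_i^n=\gamma_i^nI_i^n$. We consider two updates:
$$\text{greedy:}\quad a_i^n=\mathbf{Proj}_{\mathcal A_i}\big(a_i^{n-1}+\eta_i^nv_i(a^{n-1})\big),$$
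$$\text{lazy:}\quad y_i^n=y_i^{n-1}+\eta_i^nv_i(a^{n-1}),\qquad a_i^n=\mathbf{Proj}_{\mathcal A_i}(y_i^n).$$
Unless stated otherwise, $y^0=a^0\in\prod_i\mathcal A_i$. ROGD is the lazy update with $\gamma_i^n=\gamma_n/p_i$, where $p_i=\mathbb E[I_i^n]$.

A *schedule* is an array $\eta_i^n\ge0$ together with a reference sequence $h_n>0$ such that
$$\sum_i\eta_i^n\le h_n,\qquad h_n\to0,\qquad\sum_nh_n=\infty.$$
For example, one may take $h_n=\sum_i\gamma_i^n$ when these step-sizes vanish and are not summable. Schedules are deterministic until Section 5.

### 2.3 Straight Schedules

Put $t_n=\sum_{m\le n}h_m$. The *clock* of agent $i$ is the piecewise linear function with $\tau_i(t_n)=\sum_{m\le n}\eta_i^m$. Thus $\dot\tau_i\ge0$ and $\sum_i\dot\tau_i\le1$. Write $X_i(t,s)=\tau_i(t+s)-\tau_i(t)$ and
$$w_H^{ij}(t)=\max_{0\le s\le H}\big|X_i(t,s)X_j(t,H)-X_j(t,s)X_i(t,H)\big|.$$
This is twice the area of the largest triangle formed by a point of the curve $(\tau_i,\tau_j)$ on $[t,t+H]$ and its chord. Let
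$$\Delta_H^{ij}=\limsup_{T\to\infty}\frac1T\int_0^Tw_H^{ij}(t)\,dt.$$

**Definition 2.2.** A schedule is *straight* if $\Delta_H^{ij}=0$ for all $i,j$ and all integers $H\ge1$. It is *balanced* if there is $c>0$ such that, for every large integer $H$, the set $\{t:\min_iX_i(t,H)<cH\}$ has density zero.

*Remark 1.* Balance is the bounded-ratio hypothesis of [1, Remark 5], relaxed to allow lost stages. Straightness holds when the ratios converge to positive limits. It also allows ratios that oscillate rapidly enough to average out, and ratios that jump increasingly rarely. Multiplying an agent's steps by a constant has no effect on it.

## 3 Energy function

Fix a strongly monotone game and consider greedy play. Write $e^n=a^n-a^*$ and
$$f_i(a)=\langle v_i(a)-v_i(a^*),a_i-a_i^*\rangle,\qquad g_i(a)=\langle v_i(a^*),a_i^*-a_i\rangle\ge0.$$

**Definition 3.1.** With $\kappa=2\mu/(NL^2)$, the energy at stage $n$ is $\Psi^n=\sum_i\Psi_i^n$, where $\Psi_i^n=\|e_i^n\|^2+\kappa g_i(a^n)$.

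The term $g_i$ vanishes when the equilibrium is interior. Otherwise it controls the fast motion of an agent toward the boundary.

**Lemma 3.2.** *Always $\Psi^n\le\exp(3Lh_n)\Psi^{n-1}$. Moreover, let $c>0$ and $H\ge4/(\mu c^2)$. There is $\varepsilon>0$ with the following property. Consider consecutive stages, relabeled $1,\dots,M$, and put $X_i^m=\sum_{n\le m}\eta_i^n$ and $D_i=X_i^M$. Suppose that*
$$\sum_iD_i\le H,\qquad D_i\ge cH,\qquad\eta_i^n\le\varepsilon,\qquad|X_i^mD_j-X_j^mD_i|\le\varepsilon$$
*for all $i,j,n,m$. Then $\Psi^M\le\Psi^0/2$.*

**Proposition 3.3.** *For a straight and balanced schedule there are $C,\delta>0$, independent of $a^0$, such that $\Psi^n\le C\exp(-\delta t_n)\Psi^0$.*

The proofs are in Appendix A.

## 4 Every other schedule resonates

The lower bound has three steps, whose proofs are in Appendix B. Fix two agents, say 1 and 2, and consider the linear field $v(a)=(-\mu a_1+\omega a_2,\ -\mu a_2-\omega a_1)$. Without projection, $a^n=T_n(\omega)a^0$, where
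$$T_n=M_n\cdots M_1,\qquad M_n(\omega)=\begin{pmatrix}1-\mu\eta_1^n&\omega\eta_1^n\\-\omega\eta_2^n&1-\mu\eta_2^n\end{pmatrix}.$$
We assume $\mu\sup_nh_n\le1/2$, so that every $M_n(\omega)$ is invertible for real $\omega$. We seek an $\omega$ at which
$$\lambda_\mu(\omega)=\limsup_{n\to\infty}\frac{\log\|T_n(\omega)\|}{t_n}$$
is positive. We find one by averaging over $\omega$.

### 4.1 Passing to Imaginary Couplings

For $\nu>0$, let $\xi^\nu$ solve
$$\dot\xi_1=\nu\dot\tau_1\xi_2,\qquad\dot\xi_2=\nu\dot\tau_2\xi_1,\qquad\xi(0)=(1,1).$$
This system has positive solutions, so no cancellation occurs in it. Put
$$\Lambda_\nu(t)=\frac1\nu\log\big(\xi_1^\nu(t)\xi_2^\nu(t)\big),\qquad K(\omega)=\frac1\pi\left(\frac1{\omega^2+1}-\frac1{\omega^2+9}\right)>0.$$

**Lemma 4.1.** *For every $n$,*
$$2\int_{\mathbb R}K(\omega)\log\|T_n(\omega)\|\,d\omega\ \ge\ \Lambda_1(t_n)-\Lambda_3(t_n)-4\mu t_n-\sum_{m\le n}h_m^2.$$

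*Remark 2.* The use of two values of $\nu$ is essential. It makes $K$ decay like $\omega^{-4}$, so the average cannot be carried by frequencies that escape to infinity. Such frequencies resonate with the alternation of individual stages, and no fixed game can exploit them.

### 4.2 Bounding the Difference from Below

**Lemma 4.2.** *There is an absolute constant $c_0>0$ such that, for every schedule and every $T\ge1$,*
$$\Lambda_1(T)-\Lambda_3(T)\ge c_0\int_0^{T-1}w_1^{12}(t)^3\,dt.$$

The proof finds a quantity that never decreases and that gains a definite amount whenever the curve bends. Hence the effects of different windows cannot cancel. Combining the two lemmas gives the following inequality.

**Proposition 4.3.** *For every schedule,*
$$\int_{\mathbb R}K(\omega)\lambda_\mu(\omega)\,d\omega\ \ge\ \frac{c_0}2\big(\Delta_1^{12}\big)^3-2\mu.$$

### 4.3 Main Result

For $\mu,\omega>0$, let $\psi(x)=\mu x^2/2+\omega(|x|-1)_+^2$. In the game $\mathcal G^{ij}(\mu,\omega)$, every action set is $[-2,2]$ and
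$$r_i=-r_j=\omega a_ia_j-\psi(a_i)+\psi(a_j).$$
Any other agent $k$ has reward $-\mu a_k^2/2$. This game is $\mu$-strongly monotone, with equilibrium $0$.

**Theorem 4.4.** *Suppose that a schedule, balanced or not, is not straight. Then there is a pair $i,j$ with the following property. For every sufficiently small $\mu$ and a set of $\omega>0$ of positive measure, both greedy and lazy play in $\mathcal G^{ij}(\mu,\omega)$ satisfy*
$$\limsup_{n\to\infty}\|a^n\|\ge1$$
*for almost every $a^0$ in a neighborhood of the equilibrium.*

**Theorem 4.5.** *For a balanced schedule, the following are equivalent.*

1. *The schedule is straight.*
2. *In every strongly monotone game, greedy play converges to the equilibrium from every starting point.*
3. *In every strongly monotone game with an interior equilibrium, lazy play converges to it from every sufficiently close starting point.*

The local formulation in the third statement is forced by lazy projection.

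**Proposition 4.6.** *There are a straight and balanced schedule, a strongly monotone game on $[-1,1]^2$ with equilibrium $0$, and a starting point $y^0\in\mathbb R^2$ from which lazy play stays on the boundary forever.*

## 5 Extension: Random Losses

Now let the indicators $I_i^n$ be random, with arbitrary correlation across agents. Let the step-sizes $\gamma_i^n>0$ be deterministic, vanishing and non-summable, with $\sup_{i,j,n}\gamma_i^n/\gamma_j^n<\infty$. Take $h_n=\sum_i\gamma_i^n$. The *mean schedule* has steps $\gamma_i^np_i^n$, where $p_i^n=\mathbb E[I_i^n]$. The proofs are in Appendix C.

**Theorem 5.1.** *Suppose that the vectors $I^n$ are independent over $n$ and that $\inf_{i,n}p_i^n>0$.*

1. *If the mean schedule is straight, then almost surely all three statements of Theorem 4.5 hold.*
2. *Otherwise, there is a nonrandom game $\mathcal G^{ij}(\mu,\omega)$ in which both updates satisfy $\limsup_n\|a^n\|\ge1$ almost surely, for almost every $a^0$ near the equilibrium.*

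**Corollary 5.2.** *Take two agents, any i.i.d. losses with $p_1,p_2>0$, and any $0<\varepsilon\le1/2$. Run ROGD with the individual step-sizes*
$$\frac1n\qquad\text{and}\qquad\frac{1+\varepsilon\sin\log n}n.$$
*Then in some strongly monotone zero-sum game it almost surely fails to converge, from almost every starting point near the equilibrium.*

Both step-sizes are decreasing, square-summable and non-summable, and their ratio lies in $[1-\varepsilon,1+\varepsilon]$. The same failure occurs with the common step-size $1/n$ if losses are independent over time and one reception probability drifts by the factor $1+\varepsilon\sin\log n$.

**Theorem 5.3.** *Suppose that $(I^n)$ is stationary and ergodic with $\mathbb E[I_i^n]>0$ for all $i$. Suppose also that $\gamma_i^n=c_i\gamma_n$, with constants $c_i>0$ and $\gamma_n$ nonincreasing. Then almost surely all three statements of Theorem 4.5 hold.*

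This requires no mixing rate, square-summability or reweighting.

## 6 Concluding remarks

For balanced schedules and strongly monotone games, gradient play fails exactly when the agents' relative speeds vary persistently on the time scale of learning. Neither unequal speeds nor stationary bursts of loss cause failure.

Our lower bound applies to all vanishing schedules, and to any class of games containing $\mathcal G^{ij}(\mu,\omega)$, including variationally stable games. Our upper bound is more restricted. We have not characterized convergence for unbalanced schedules, for noisy gradients, for all variationally stable games, or for lazy play from distant starting points.

## A Energy function

**Proof of Lemma 3.2.** *One step.* Write $d_i^n=a_i^n-a_i^{n-1}$ and $g_i^n=g_i(a^n)$. The projection satisfies
$$\langle d_i^n-\eta_i^nv_i(a^{n-1}),\,a_i^n-z\rangle\le0\qquad(z\in\mathcal A_i).$$
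Take $z=a_i^{n-1}$ and then $z=a_i^*$. In each case, split off $v_i(a^*)$ and apply Young's inequality. This gives
$$\|d_i^n\|^2\le2\eta_i^n(g_i^{n-1}-g_i^n)+(\eta_i^nL)^2\|e^{n-1}\|^2,\tag{A.1}$$
$$\|e_i^n\|^2\le\|e_i^{n-1}\|^2+2\eta_i^nf_i(a^{n-1})-2\eta_i^ng_i^n+(\eta_i^nL)^2\|e^{n-1}\|^2.\tag{A.2}$$
By (A.1), $g_i^n-g_i^{n-1}\le\eta_i^nL^2\|e^{n-1}\|^2/2$. This also holds when $\eta_i^n=0$, since the agent then does not move. Therefore
$$\Psi_i^n-\Psi_i^{n-1}\le\eta_i^n\varphi_i^n+(\eta_i^nL)^2\|e^{n-1}\|^2,\tag{A.3}$$
where
$$\varphi_i^n=2f_i(a^{n-1})+\frac\mu N\|e^{n-1}\|^2-2g_i^n.$$
Since $\varphi_i^n\le3L\|e^{n-1}\|^2$ and $1+3x+x^2\le\exp(3x)$ for $x\ge0$, the first claim follows. Strong monotonicity and $\mu\kappa\le2$ give
$$\sum_i\varphi_i^n\le-\mu\Big(\|e^{n-1}\|^2+\kappa\sum_ig_i^n\Big).\tag{A.4}$$

*One block.* Below, implicit constants depend only on $\mu,L,N,c,H$, and $o(1)$ refers to $\varepsilon\to0$. The first claim, applied with $\sum_i\eta_i^n$ in place of $h_n$, shows that $\Psi^n=O(\Psi^0)$ throughout the block.

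Summing (A.1) over the stages with $\eta_i^n>0$ gives $\sum_n\|d_i^n\|^2/\eta_i^n=O(\Psi^0)$. By Cauchy–Schwarz, the path of $a^n$ has length $O(\sqrt{\Psi^0})$. Hence $f_i(a^n)$ and $\|e^n\|^2$ have total variation $O(\Psi^0)$. So does $g_i^n$, because it is nonnegative, starts at $O(\Psi^0)$, and its upward increments sum to $O(\Psi^0)$. Thus $\varphi_i^n$ has both supremum norm and total variation $O(\Psi^0)$.

Put $\theta_n=\eta_1^n/D_1$, so that $\sum_n\theta_n=1$. By hypothesis, all partial sums of $\eta_i^n/D_i-\theta_n$ are $o(1)$. Summation by parts gives, uniformly in $k\le m$,
$$\sum_{k<n\le m}\left(\frac{\eta_i^n}{D_i}-\theta_n\right)\varphi_i^n=o(1)\Psi^0.$$
Let $W^n=\sum_i\Psi_i^n/D_i$. Divide (A.3) by $D_i$, sum over agents and stages, and use (A.4). Also use $\|e^n\|^2\le\|e^{n-1}\|^2+o(1)\Psi^0$, which follows from (A.2). We obtain
$$W^m+\mu\sum_{k<n\le m}\theta_n\Psi^n\le W^k+o(1)\Psi^0.\tag{A.5}$$

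Now $\Psi^n/H\le W^n\le\Psi^n/(cH)$. Applying (A.5) to the whole block shows that some $k$ has $\Psi^k\le\big(1/(\mu cH)+o(1)\big)\Psi^0$. Applying it again from this $k$ gives
$$\Psi^M\le HW^M\le\frac{\Psi^k}c+o(1)\Psi^0\le\left(\frac1{\mu c^2H}+o(1)\right)\Psi^0.$$
This is at most $\Psi^0/2$ for small $\varepsilon$. ∎

**Proof of Proposition 3.3.** Let $c$ be the balance constant, and fix a large integer $H\ge16/(\mu c^2)$. Take $\varepsilon$ from Lemma 3.2, applied with $c/2$.

Call $t\ge t_*$ *good* if $\min_iX_i(t,H)\ge cH$ and $w_H^{ij}(t)\le\varepsilon/2$ for all $i,j$. Good times form a closed set of density one. Since $h_n\to0$, we can choose $t_*$ so large that the stages contained in $[t,t+H]$ satisfy the hypotheses of the lemma whenever $t$ is good.

Select windows $[t,t+H]$ successively, each starting at the first good time at or after the end of the preceding window. No uncovered time is good. Hence $T/H-o(T)$ windows are completed by time $T$, and the stages not contained in one of them have total reference length $o(T)$. The two parts of Lemma 3.2 now give $\Psi^n\le2^{-t_n/H+o(t_n)}\Psi^0$, with an error term independent of $a^0$. ∎

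## B Every other schedule resonates

**Proof of Lemma 4.1.** Allow $\omega$ to be complex, and let $z^n=T_n(\omega)(\mathrm i,1)^\top$ and $J_n=\operatorname{Im}(z_1^n\overline{z_2^n})$. Dropping the stage index on $\eta$, direct multiplication gives
$$\begin{aligned}J_n={}&\big[(1-\mu\eta_1)(1-\mu\eta_2)+|\omega|^2\eta_1\eta_2\big]J_{n-1}\\&+\operatorname{Im}\omega\,\big[(1-\mu\eta_1)\eta_2|z_1^{n-1}|^2+(1-\mu\eta_2)\eta_1|z_2^{n-1}|^2\big].\end{aligned}$$
Since $J_0=1$, we have $J_n>0$ whenever $\operatorname{Im}\omega\ge0$. Thus the polynomial $P_n(\omega)=z_1^nz_2^n$ has no zero in the closed upper half-plane. Poisson's formula, applied to each of its linear factors, gives
$$\frac1\nu\log|P_n(\mathrm i\nu)|=\frac1\pi\int_{\mathbb R}\frac{\log|P_n(\omega)|}{\omega^2+\nu^2}\,d\omega.$$
Subtract the formulas for $\nu=1$ and $\nu=3$, and use $|P_n|\le\|z^n\|^2/2\le\|T_n\|^2$. This yields
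$$2\int K\log\|T_n\|\ \ge\ \log|P_n(\mathrm i)|-\tfrac13\log|P_n(3\mathrm i)|.\tag{B.1}$$

At $\omega=\mathrm i\nu$, the vector $(z_1^n/\mathrm i,z_2^n)$ starts at $(1,1)$. It evolves by the nonnegative matrices
$$S_n=\begin{pmatrix}1-\mu\eta_1^n&\nu\eta_1^n\\\nu\eta_2^n&1-\mu\eta_2^n\end{pmatrix}.$$
Over the same stage, $\xi^\nu$ evolves by $\exp(\nu B_n)$, where $B_n$ has zero diagonal and off-diagonal entries $\eta_1^n,\eta_2^n$. Entrywise,
$$(1-\mu h_n)(I+\nu B_n)\le S_n\le I+\nu B_n\le\exp(\nu B_n)\le\cosh\!\big(\nu\sqrt{\eta_1^n\eta_2^n}\big)(I+\nu B_n).$$
We have $\log(1-\mu h_n)\ge-2\mu h_n$ and $\log\cosh x\le x^2/2$. Therefore
$$\log|P_n(\mathrm i)|\ge\Lambda_1(t_n)-4\mu t_n-\sum_{m\le n}h_m^2,\qquad\tfrac13\log|P_n(3\mathrm i)|\le\Lambda_3(t_n).$$
Substituting in (B.1) proves the lemma. ∎

**Proof of Lemma 4.2.** *Step 1: a nondecreasing quantity.* Let $m$ and $q$ be the ratio $\xi_1^\nu/\xi_2^\nu$ for $\nu=1$ and $\nu=3$, respectively. Then
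$$\dot m=\dot\tau_1-\dot\tau_2m^2,\qquad\dot q=3(\dot\tau_1-\dot\tau_2q^2).$$
Put $\alpha=\dot\tau_1/m$, $\beta=\dot\tau_2m$, $\ell=\log m$, $r=m/q$ and $x=\log r$. Then
$$\dot\ell=\alpha-\beta,\qquad\dot x=\alpha(1-3r)+\beta(3/r-1).$$
The second equation shows that $r$, which starts at 1, stays in $[1/3,3]$. On this range, $|r-1|$ and $|1/r-1|$ are at most $2|x|$. Consequently,
$$|\dot x|\le8(\alpha+\beta),\qquad|\dot x+2\dot\ell|=3\,|\alpha(1-r)+\beta(1/r-1)|\le6|x|(\alpha+\beta).\tag{B.2}$$

Define
$$G=\Lambda_1-\Lambda_3-\log\frac{(r+1)^2}{4r}.$$
Then $G(0)=0$ and $G\le\Lambda_1-\Lambda_3$. Since $\dot\Lambda_1=\alpha+\beta$ and $\dot\Lambda_3=\alpha r+\beta/r$,
$$\dot G=\alpha(1-r)+\beta\Big(1-\frac1r\Big)-\frac{r-1}{r+1}\dot x=\frac{2(r-1)^2}{r+1}\Big(\alpha+\frac\beta r\Big).$$
Using $(r-1)^2\ge rx^2$ and $r\in[1/3,3]$, we get
$$\dot G\ge\tfrac12x^2(\alpha+\beta).\tag{B.3}$$

*Step 2: bending forces $\ell$ to vary.* Fix a window $[t,t+1]$. Abbreviate $X_i(s)=X_i(t,s)$ and $w=w_1^{12}(t)$. Note that $w\le X_1(1)X_2(1)\le1/4$. Let $\epsilon$ be the smaller of 1 and the oscillation of $\ell$ on the window. We claim that
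$$w\le64\epsilon.\tag{B.4}$$

This is clear if $\epsilon=1$. Otherwise, let $m_0$ be the minimum of $m$ on the window, and put $b=m_0X_2(1)$. Integrating $\frac d{dt}(1/m)=\dot\tau_2-\dot\tau_1/m^2$ gives
$$X_2(1)\le\frac1{m_0}+\frac{X_1(1)}{m_0^2}.$$
Hence $b^2\le b+1/4$, so $b\le2$. Next, the equation for $m$ gives
$$R(s):=X_1(s)-m_0^2X_2(s)=m(t+s)-m(t)+\int_t^{t+s}(m^2-m_0^2)\,d\tau_2.$$
Since $m\le m_0\exp(\epsilon)$, we have $|R(s)|\le m_0\epsilon(2+7b)$. Finally,
$$X_1(s)X_2(1)-X_2(s)X_1(1)=R(s)X_2(1)-X_2(s)R(1).$$
Thus $w\le2b(2+7b)\epsilon\le64\epsilon$.

*Step 3: variation of $\ell$ forces $G$ to increase.* Assume $\epsilon>0$. Choose a shortest subinterval $U$ of the window whose endpoint values of $\ell$ differ by $\epsilon$. The oscillation of $\ell$ on $U$ is then exactly $\epsilon$.

Let $\sigma$ be the measure $(\alpha+\beta)\,dt$. We have
$$\Big|\int_U(\alpha-\beta)\Big|=\epsilon,\qquad\int_U\alpha\int_U\beta\le\exp(\epsilon)X_1(1)X_2(1)<\frac34.$$
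The identity $\sigma(U)^2=\epsilon^2+4\int_U\alpha\int_U\beta$ therefore gives $\epsilon\le\sigma(U)\le2$.

Let $S=\max_U|x|$. Integrating the second bound in (B.2) over $U$ gives $2\epsilon\le2S+12S$, so $S\ge\epsilon/7$. By the first bound in (B.2), $|x|\ge\epsilon/14$ on a part of $U$ of $\sigma$-measure at least $\epsilon/112$. Together with (B.3) and (B.4), this yields
$$G(t+1)-G(t)\ge\frac12\Big(\frac\epsilon{14}\Big)^2\frac\epsilon{112}\ge c_0w^3.$$
This also holds when $\epsilon=0$. Integrate over $t\in[0,T-1]$. Since $G$ is nondecreasing and $G(0)=0$, the integral of the left side is at most $G(T)$. ∎

**Proof of Proposition 4.3.** We have $\sum_{m\le n}h_m^2=o(t_n)$. The two lemmas and Jensen's inequality give
$$\limsup_n\int K(\omega)\frac{\log\|T_n(\omega)\|}{t_n}\,d\omega\ge\frac{c_0}2(\Delta_1^{12})^3-2\mu.$$
For real $\omega$, $\|M_n(\omega)\|\le1+|\omega|h_n$. The integrands are therefore bounded above by the integrable function $K(\omega)|\omega|$, and the reverse Fatou lemma applies. ∎

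**Proof of Theorem 4.4.** Relabel the agents so that $\Delta_H^{12}>0$. Dividing $\eta$ and $h$ by $H$, and multiplying $\mu$ and $\omega$ by $H$, leaves the play unchanged. We may therefore assume $H=1$.

For all small $\mu$, Proposition 4.3 gives $\lambda_\mu(\omega)>0$ on a set of positive measure. Conjugation by $\operatorname{diag}(1,-1)$ shows that $\lambda_\mu$ is even, so we may take $\omega>0$. For each such $\omega$, the sequence $\|T_n(\omega)\|$ is unbounded.

The other agents do not affect agents 1 and 2, so we restrict attention to these two. Their field is linear on $[-1,1]^2$, and has Lipschitz constant at most $\mu+3\omega$ on $[-2,2]^2$. Choose $n_0$ such that $h_n(\mu+3\omega)\le1/2$ for $n>n_0$.

At these later stages, $a_i+\eta_i^nv_i(a)$ is increasing in $a_i$, and $v_i$ points inward at $a_i=\pm2$. The unprojected update therefore maps $[-2,2]^2$ into itself. It is also bi-Lipschitz, being the identity plus a $1/2$-Lipschitz map.

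Choose a neighborhood $V$ of $0$ so small that the first $n_0$ iterates stay in $[-1,1]^2$. From $V$, no projection is ever active, so greedy and lazy play coincide. Moreover, each map $a^0\mapsto a^n$ is bi-Lipschitz on $V$.

If play stays in $[-1,1]^2$ from stage $n$ onward, then $a^n$ belongs to
$$E_n=\{z\in\mathbb R^2:\sup_{k\ge n}\|T_kT_n^{-1}z\|<\infty\}.$$
This is a proper linear subspace, because $\|T_k\|$ is unbounded. Its preimage in $V$ has measure zero. Taking the union over $n$, we conclude that from almost every point of $V$, play leaves $[-1,1]^2$ infinitely often. ∎

**Proof of Theorem 4.5.** Proposition 3.3 shows that the first statement implies the second. At an interior equilibrium, $\Psi^n=\|e^n\|^2$. The same proposition then keeps greedy play in the interior whenever it starts sufficiently close. In that case it coincides with lazy play, which gives the third statement. Conversely, if the first statement fails, Theorem 4.4 shows that both others fail. ∎

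**Proof of Proposition 4.6.** Take $r_1=a_1a_2-a_1^2/20$ and $r_2=-a_1a_2-a_2^2/20$. Fix a vanishing, non-summable sequence $0<\gamma_n\le1/10$, and let $h_n=3\gamma_n$. Start at $y^0=(100,100)$. Along this run, use the steps $(2\gamma_n,\gamma_n)$ when $y_1^{n-1}y_2^{n-1}>0$, and $(\gamma_n,2\gamma_n)$ otherwise. This defines a fixed, balanced schedule.

Measure time by $\sum\gamma_n$. While $y_1,y_2\ge1$, the coordinate $y_1$ grows at rate $1.8$ and $y_2$ falls at rate $1.1$. Suppose that $y_2=R\ge100$ on entry to this quadrant. The visit lasts at least $(R-1)/1.1$, and $y_1$ gains at least $18(R-1)/11$.

Next, $y_2$ crosses $(-1,1)$ monotonically, at rate at least $0.9$. This takes time less than $2.4$, during which $y_1$ changes by less than $6$. The run therefore enters the next quadrant with $y_1\ge18(R-1)/11-6\ge1.5R$.

The argument repeats after a quarter turn. Hence $\|y^n\|_\infty\ge1$ forever, and the visits last exponentially long. The step ratio switches once per quadrant, so only $O(\log T)$ times by time $T$. Since $w_H^{12}$ vanishes on windows without a switch, the schedule is straight. ∎

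## C Random losses

Let $\bar\tau_i$ be the clocks of the mean schedule, and put
$$Z_k=\max_i\max_{k\le t\le k+1}\big|(\tau_i-\bar\tau_i)(t)-(\tau_i-\bar\tau_i)(k)\big|\le1.$$
In both theorems we will show that
$$\frac1n\sum_{k<n}Z_k\to0\qquad\text{almost surely.}\tag{C.1}$$

For $t\in[k,k+1]$, the two versions of $X_i(t,s)$, $s\le H$, differ by at most $2(Z_k+\dots+Z_{k+H})$. Thus (C.1) implies that the realized and mean schedules have the same numbers $\Delta_H^{ij}$. The mean steps are bounded below by a constant multiple of $h_n$, so (C.1) also implies that the realized schedule is balanced.

**Proof of Theorem 5.1.** The sum of $h_n^2$ over the stages meeting $[k,k+1]$ tends to zero. Doob's inequality therefore gives $\mathbb EZ_k\to0$. For large $k$, the variables with even indices are independent, as are those with odd indices. The strong law for bounded independent variables gives (C.1). The first claim now follows from Theorem 4.5.

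For the second claim, rescale and relabel so that the mean schedule has $\Delta_1^{12}>0$. Choose a nonrandom $\mu$ with $\mu\sup_nh_n\le1/2$ that makes the right side of Proposition 4.3 positive.

For each real $\omega$, the variable $\lambda_\mu(\omega)$ is unaffected by finitely many stages, because the matrices are invertible. By Kolmogorov's zero–one law, it is almost surely constant. Taking expectations in Proposition 4.3 and using Fubini's theorem gives a nonrandom $\omega>0$ with $\lambda_\mu(\omega)>0$ almost surely.

The neighborhood $V$ in the proof of Theorem 4.4 can be chosen nonrandom, since $\|M_n\|\le1+\omega h_n$. That proof applies to almost every loss sequence. A second use of Fubini's theorem finishes the argument. ∎

**Proof of Corollary 5.2.** The mean steps are $1/n$ and $(1+\varepsilon\sin\log n)/n$. With $u=\log n$, their clocks trace the curve $(u,u-\varepsilon\cos u)$, up to a constant and $o(1)$. To the same accuracy, reference time is a function of $u$ with positive periodic derivative.

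This curve contains no line segment. Hence, for the mean schedule, $w_1^{12}(t)$ differs by $o(1)$ from a positive continuous periodic function. So $\Delta_1^{12}>0$, and Theorem 5.1 applies. The variant with a drifting reception probability has the same mean steps, up to constant factors. ∎

**Proof of Theorem 5.3.** The mean schedule is straight, so it suffices to prove (C.1). Fix an agent and an integer $m$. Put $\zeta_n=I_i^n-\mathbb E[I_i^n]$ and
$$F_n=\Big|\frac1m\sum_{l<m}\zeta_{n+l}\Big|.$$
Since $\gamma_n$ is nonincreasing, replacing $\zeta_n$ by $\zeta_{n+l}$ changes $\sum_{n=n_1}^{n_2}\gamma_n\zeta_n$ by at most $3l\gamma_{n_1}$. Averaging over $l<m$ gives
$$\Big|\sum_{n=n_1}^{n_2}\gamma_n\zeta_n\Big|\le\sum_{n=n_1}^{n_2}\gamma_nF_n+3m\gamma_{n_1}.$$
By Birkhoff's theorem and summation by parts, the $\gamma_n$-weighted averages of $F_n$ converge almost surely to $\mathbb EF_1$. Summing over agents and unit windows, the upper limit in (C.1) is therefore at most a constant, independent of $m$, times the sum of the agents' values of $\mathbb EF_1$. By the mean ergodic theorem, this sum tends to zero as $m\to\infty$. ∎
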